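# Sharp Limits on the High Signal-to-Noise Consistency of MDL Regression Criteria for Rounded Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schmidt and Makalic have shown that the normalized maximum likelihood (NML) and g-MDL criteria for nested linear regression are consistent when the sample size $n$ is fixed and the noise variance tends to zero. This paper shows that the result does not extend to data rounded with a step equal to a fixed multiple of the noise standard deviation, however small. If the true order $k^*$ and the largest candidate order $q$ satisfy $1\le k^*<q<n$, both criteria are then inconsistent for almost every design and almost every coefficient vector. For penalties logarithmic in the signal-to-noise ratio, and almost every design, we find the Hausdorff dimension of the set of nondegenerate coefficient vectors at which consistency fails. This set is empty only if the penalty is, for large $n$, at least quadratic in the order. For an explicit cosine design, we also find the exact limit on the sensitivity of any locally uniformly consistent rule that is not told the rounding step.**

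***Index Terms*—Model Selection, Consistency, Minimum Description Length, Quantization, Geometry of Numbers**

## I. Introduction

An estimate of model order is consistent at high signal-to-noise ratio (SNR) if its error probability vanishes with the noise variance while the sample size stays fixed. The usual setting is the linear model

$$\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(\mathbf 0,\tau^*\mathbf I_n), \tag{1}$$

where $\mathbf X=(\mathbf x_1,\ldots,\mathbf x_q)$ has rank $q<n$. The candidate designs are $\mathbf X_j=(\mathbf x_1,\ldots,\mathbf x_j)$, and the true order $k^*\ge1$ is the index of the last nonzero coefficient.

Ding and Kay [1] showed that the Bayesian information criterion is inconsistent as $\tau^*\to0$. Schmidt and Makalic [2] then proved consistency for two more refined minimum description length (MDL) criteria. One is the g-MDL criterion [3]. The other is the NML criterion [4], which minimises

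$$\frac{n-j}{2}\log\hat\tau_j+\frac j2\log\frac{\hat R_j}{n}-\log\Gamma\left(\frac{n-j}{2}\right)-\log\Gamma\left(\frac j2\right), \tag{2}$$

where $n\hat\tau_j$ and $\hat R_j$ are the residual and fitted sums of squares at order $j$. Kallummil and Kalyani later gave necessary and sufficient conditions on the penalty [5], and the theory has been extended to underdetermined models [6], [7], [8].

These results treat the observations as exact real numbers. Recorded data have finite precision, as must any data that have a finite description length. We therefore replace (1) by

$$\mathbf y=\delta\left\lfloor\frac{\mathbf X\boldsymbol\beta^*+\boldsymbol\varepsilon}{\delta}\right\rceil,\qquad \sqrt{\tau^*}=\nu\delta, \tag{3}$$

where $\lfloor\cdot\rceil$ rounds each entry to the nearest integer, $\nu>0$ is fixed, and $\delta\to0$. The NML and g-MDL estimates are invariant to the scale of $\mathbf y$. For them, (3) describes a signal of growing amplitude seen by a receiver whose noise level and rounding step are fixed.

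Rounding is known to upset a continuous likelihood when it permits an exact fit [9]. This never happens for nonzero data and the designs in our theorems. The difficulty is that some integer vectors come *close* to an exact fit. Diophantine approximation has been used at high SNR in the study of interference channels [10], but we know of no earlier use of it in order selection.

This paper has three aims, all under (3) and with $k^*<q$: (i) to show that NML and g-MDL are inconsistent for almost every design and coefficient vector; (ii) to find, for almost every design, exactly how much larger the penalty must be; and (iii) to show, for an explicit design, that the same obstruction limits every rule that does not know $\delta$.

## II. Inconsistency of MDL criteria with rounded data

We study estimates $\hat k$ that minimise a criterion of the form

$$I(j)=\frac{b_j}{2}\log\hat\tau_j+c_j(\mathbf y),\qquad b_1>\cdots>b_q>0, \tag{4}$$

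with ties broken arbitrarily. The functions $c_j$ do not depend on $\delta$, and are bounded on compact subsets of $\{\mathbf y:\mathbf x_1'\mathbf y\ne0\}$.

The whole family in Theorem 1 of [2], including (2), has this form with $b_j=n-j$. So does g-MDL. It reverts to the null model only when $\hat\tau_j$ is comparable to $\mathbf y'\mathbf y$, and the null model may be treated below like any other underfitted model. For nested models with $q<n-2$, the criteria of [7], [8] have $b_j=n-j-2$.

Write $k=k^*$, and let $\boldsymbol\beta$ hold the first $k$ true coefficients. We take $\boldsymbol\beta$ from the set of *nondegenerate* vectors

$$\mathcal B_k=\{\boldsymbol\beta\in\mathbb R^k:\ \beta_k\ne0,\ \mathbf x_1'\mathbf X_k\boldsymbol\beta\ne0\}.$$

The second condition keeps each $\hat R_j$ away from zero, which the proof in [2] also tacitly requires. Define

$$P_\delta(\boldsymbol\beta)=\mathbb P\{\hat k\ne k\},\qquad \bar P(\boldsymbol\beta)=\limsup_{\delta\to0}P_\delta(\boldsymbol\beta),$$

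so that consistency at $\boldsymbol\beta$ means $\bar P(\boldsymbol\beta)=0$. It will be decided by the exponents

$$\gamma_l=\frac{b_k}{b_l}-1,\qquad D_k=\max_{k<l\le q}\{k-(n-l)\gamma_l\}. \tag{5}$$

Put $\lambda=1/\delta$ and $\mathbf m=\lambda\mathbf y\in\mathbb Z^n$. Let $s_j$ be the distance from $\mathbf m$ to the column space $V_j$ of $\mathbf X_j$, so that $n\hat\tau_j=(s_j/\lambda)^2$. The probability of observing $\mathbf m$ is $p(\mathbf m-\lambda\mathbf X_k\boldsymbol\beta)$, where

$$p(\mathbf e)=\prod_{i=1}^n\left[\Phi\left(\frac{e_i+1/2}{\nu}\right)-\Phi\left(\frac{e_i-1/2}{\nu}\right)\right]$$

and $\Phi$ is the standard normal distribution function. The function $p$ is positive and continuous, with maximum

$$p_0=p(\mathbf 0)=\left[2\Phi\left(\frac1{2\nu}\right)-1\right]^n. \tag{6}$$

Call $\mathbf m$ *$N$-near* $\boldsymbol\beta$ if $\|\mathbf m-\lambda\mathbf X_k\boldsymbol\beta\|\le N$. For the observed point this distance is at most $\lambda\|\boldsymbol\varepsilon\|+\sqrt n/2$, whose distribution depends on neither $\lambda$ nor $\boldsymbol\beta$. Hence $\bar P(\boldsymbol\beta)>0$ only if, for some $N$, there are $N$-near points that cause an error for arbitrarily large $\lambda$. Below, $C$ denotes positive constants that do not depend on $\lambda$ or $\mathbf m$.

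*Lemma 1:* Suppose that $V_q\cap\mathbb Z^n=\{\mathbf 0\}$. Let $K\subset\mathcal B_k$ be compact and let $N>0$. For all large $\lambda$, and every $\mathbf m$ that is $N$-near some $\boldsymbol\beta\in K$, no order below $k$ is selected, and

$$I(l)-I(k)=b_l\log(\lambda^{\gamma_l}s_l)-b_k\log s_k+O(1) \tag{7}$$

for $l>k$. The bound on the $O(1)$ term does not depend on $N$. An error at $\mathbf m$ implies that

$$s_l\le C\lambda^{-\gamma_l}\quad\text{for some }l>k. \tag{8}$$

Moreover, $\limsup_{\delta\to0}\sup_{\boldsymbol\beta\in K}P_\delta(\boldsymbol\beta)\le p_0$.

*Proof:* Fix a compact neighbourhood of $\mathbf X_kK$ that avoids $V_{k-1}$ and the hyperplane $\mathbf x_1'\mathbf y=0$. It contains $\mathbf m/\lambda$ for large $\lambda$, so

$$I(j)=b_j\log(s_j/\lambda)+O(1).$$

This gives (7). It also shows that $I(j)$ is bounded for $j<k$, whereas $I(k)\to-\infty$ because $s_k\le N$. An error therefore requires $I(l)\le I(k)$ for some $l>k$, which gives (8).

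Suppose that two distinct points, both $N$-near the same $\boldsymbol\beta$, cause errors. Their difference is a nonzero integer vector of length at most $2N$, and by (8) its distance from $V_q$ is $o(1)$. There are finitely many nonzero integer vectors of this length and none lies in $V_q$. Thus, for large $\lambda$, at most one $N$-near point causes an error. It has probability at most $p_0$, and letting $N\to\infty$ completes the proof. □

We use three published results. In the first two, $n\ge3$, $\Lambda=\mathbf M^{-1}\mathbb Z^n$, and "almost every" refers to Lebesgue measure on $(n\times n)$ matrices $\mathbf M$.

- **(F1)** If $f\ge0$ is an integrable Borel function on $\mathbb R^n$, then $\sum_{\mathbf w\in\Lambda\setminus\{\mathbf 0\}}f(\mathbf w)<\infty$ for almost every $\mathbf M$. This follows from Siegel's mean value theorem [11].
- **(F2)** A Borel set of infinite volume contains infinitely many points of $\Lambda$ for almost every $\mathbf M$ [12].
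- **(F3)** Let $0<D<d$, and take a sequence of closed balls in $\mathbb R^d$ with radii $r_i\to0$. Suppose that almost every point lies in infinitely many of the concentric balls with radii $r_i^{D/d}$. Then the points lying in infinitely many of the original balls form a set of Hausdorff dimension at least $D$ within every ball. This is the mass transference principle [13, Theorem 2].

The following result and its proof are patterned on the Khintchine and Jarník theorems of metric number theory (see [13]).

*Theorem 1:* Fix $1\le k<q<n$ and the exponents $b_j$. For almost every design $\mathbf X$, the following hold for every $\nu>0$ and every criterion (4) with these exponents. Let $E=\{\boldsymbol\beta\in\mathcal B_k:\bar P(\boldsymbol\beta)>0\}$.

1. If $D_k<0$, then $E$ is empty.
2. If $D_k\ge0$, then $E$ has Hausdorff dimension $\min\{k,1+D_k\}$, and $\bar P=p_0$ on a dense $G_\delta$ subset of $\mathcal B_k$.
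3. If $D_k\ge k-1$, then $\bar P(\boldsymbol\beta)=p_0$ for almost every $\boldsymbol\beta$.

*Proof:* Regard $\mathbf X$ as the first $q$ columns of an invertible matrix $\mathbf M$. By Fubini's theorem it suffices to treat almost every $\mathbf M$. For each nonzero integer vector $\mathbf m$, the last entry of $\mathbf M^{-1}\mathbf m$ vanishes only on a null set of matrices. We may therefore apply Lemma 1.

For a given $l>k$, split $\mathbf w\in\mathbb R^n$ as

$$\mathbf w=(\mathbf v,h,\mathbf z,\mathbf t)\in\mathbb R^{k-1}\times\mathbb R\times\mathbb R^{l-k}\times\mathbb R^{n-l}.$$

At $\mathbf m=\pm\mathbf M\mathbf w$, the distances $s_k$ and $s_l$ are within constant factors of $\|(\mathbf z,\mathbf t)\|$ and $\|\mathbf t\|$, respectively. Also write $\boldsymbol\beta=\beta_k(\boldsymbol\xi,1)$ with $\boldsymbol\xi\in\mathbb R^{k-1}$. The map $\boldsymbol\beta\mapsto(\boldsymbol\xi,\beta_k)$ is a diffeomorphism on $\{\beta_k\ne0\}$. Hence the vectors $\boldsymbol\beta$ whose $\boldsymbol\xi$ lies in a nonempty set of dimension $D$ form a set of dimension $1+D$. If $k=1$, then $\mathbb R^{k-1}$ is a single point of measure one.

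We first bound $E$ from above. For each $l>k$ and positive integer $C$, let

$$S=\{\mathbf w:\ h\ge1,\ \|\mathbf v\|\le Ch,\ \|\mathbf z\|\le C,\ \|\mathbf t\|\le Ch^{-\gamma_l}\}.$$

The integral of $h^{-\alpha}$ over $S$ is proportional to $\int_1^\infty h^{k-1-(n-l)\gamma_l-\alpha}\,dh$, which is finite for $\alpha>D_k$. By (F1), almost every $\mathbf M$ satisfies

$$\sum_{\mathbf w\in\Lambda\cap S}h^{-\alpha}<\infty \tag{9}$$

for all $l$, all $C$ and all rational $\alpha>D_k$.

If $\boldsymbol\beta\in E$, there are $N$-near points $\mathbf m$ satisfying (8) along a sequence $\lambda\to\infty$. The lattice points $\mathbf w=\operatorname{sgn}(\beta_k)\mathbf M^{-1}\mathbf m$ have $h=\lambda|\beta_k|+O(1)$, and both $\mathbf v-h\boldsymbol\xi$ and $\mathbf z$ are bounded. Thus, for some $l$ and $C$, the inequality $\|\boldsymbol\xi-\mathbf v/h\|\le C/h$ holds for infinitely many $\mathbf w\in\Lambda\cap S$.

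If $D_k<0$, this contradicts (9) with $\alpha=0$, which proves part 1. Otherwise, the tails of (9) give covers showing that these $\boldsymbol\xi$ have zero $\alpha$-dimensional Hausdorff measure. Therefore $\dim E\le1+D_k$.

For the lower bounds, suppose that $D_k\ge0$ and let $l$ attain the maximum in (5). Put $\psi(h)=h^{-\gamma_l}(\log h)^{-1/(n-l)}$, and for $\eta\in\{1,1/2,1/3,\ldots\}$ define

$$T_\eta=\{\mathbf w:\ h\ge2,\ \|\mathbf v\|\le h^2,\ \eta\le\|\mathbf z\|\le2\eta,\ \|\mathbf t\|\le\psi(h)\}.$$

Only finitely many points of $\Lambda\cap T_\eta$ have $h$ below any given bound. Let $W_\eta$ be the set of $\boldsymbol\xi$ that satisfy $\|\boldsymbol\xi-\mathbf v/h\|\le\eta/h$ for infinitely many $\mathbf w\in\Lambda\cap T_\eta$.

Suppose that $\boldsymbol\beta\in\mathcal B_k$ has $\boldsymbol\xi\in W_\eta$. For each of the corresponding $\mathbf w$, take $\lambda=h/|\beta_k|$ and $\mathbf m=\operatorname{sgn}(\beta_k)\mathbf M\mathbf w$. For large $h$,

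$$\|\mathbf m-\lambda\mathbf X_k\boldsymbol\beta\|=\|\mathbf M(\mathbf v-h\boldsymbol\xi,0,\mathbf z,\mathbf t)\|\le4\eta\|\mathbf M\|.$$

Along these points $s_k$ is bounded away from zero and $\lambda^{\gamma_l}s_l\to0$. By (7) they eventually cause errors, so

$$\bar P(\boldsymbol\beta)\ge\min\{p(\mathbf e):\|\mathbf e\|\le4\eta\|\mathbf M\|\}>0. \tag{10}$$

If $\boldsymbol\xi$ lies in every $W_\eta$, then (10) and Lemma 1 give $\bar P(\boldsymbol\beta)=p_0$.

It remains to show that the sets $W_\eta$ are large. Fix $\boldsymbol\xi$, $\zeta>0$ and $\sigma\in[0,1]$, and consider

$$\{\mathbf w\in T_\eta:\ \|\boldsymbol\xi-\mathbf v/h\|\le\zeta h^{-\sigma}\}. \tag{11}$$

For large $h$, the cross-section of this set has volume proportional to

$$h^{(1-\sigma)(k-1)}\psi(h)^{n-l}=\frac{h^{D_k-\sigma(k-1)}}{h\log h}.$$

If $\sigma(k-1)\le D_k$, then (11) has infinite volume, and (F2) applies to it. We use this in three ways.

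First, if $D_k\ge k-1$, take $\sigma=1$ and $\zeta=\eta$. By Fubini's theorem, for almost every $\mathbf M$, almost every $\boldsymbol\xi$ lies in every $W_\eta$. This proves part 3, and settles the case $k=1$.

Second, let $k\ge2$, and take $\sigma=0$ with all rational $\boldsymbol\xi$ and $\zeta$. For almost every $\mathbf M$ and every $h_0$, the centres $\mathbf v/h$ given by points of $\Lambda\cap T_\eta$ with $h>h_0$ are dense. The open balls of radius $\eta/h$ about them form a dense open set. By Baire's theorem, $\bigcap_\eta W_\eta$ contains a dense $G_\delta$ set. In particular $\dim E\ge1$, which is the required bound when $D_k=0$.

Third, if $0<D_k<k-1$, take $\sigma=D_k/(k-1)$ and $\zeta=\eta=1$. By Fubini's theorem, the balls defining $W_1$ satisfy the hypothesis of (F3) for almost every $\mathbf M$. Hence $W_1$ has dimension at least $D_k$ in every ball, and (10) gives $\dim E\ge1+D_k$. □

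For NML and g-MDL we have $(n-l)\gamma_l=l-k$, so $D_k=k-1$. Both criteria are therefore inconsistent for almost every design and almost every coefficient vector, with $\bar P=p_0$. The criteria of [7], [8] have $D_k=k-1-2/(n-k-3)$. For almost every design they are consistent at almost every $\boldsymbol\beta$, but fail on a dense set once $k\ge2$ and $n\ge k+5$.

*Corollary 1:* Fix the exponents $b_j$. For almost every design, a criterion (4) is consistent on all of $\mathcal B_1,\ldots,\mathcal B_q$ if and only if

$$\frac{b_k}{b_{k+1}}>\frac{n-1}{n-k-1},\qquad k=1,\ldots,q-1. \tag{12}$$

*Proof:* Lemma 1 gives consistency on $\mathcal B_q$. Inequality (12) says that the term $l=k+1$ in (5) is negative. If (12) holds for every $k$, then for all $l>k$

$$\gamma_l\ge\frac{b_{l-1}}{b_l}-1>\frac{l-1}{n-l}\ge\frac{k}{n-l}.$$

Thus (12) is equivalent to $D_k<0$ for all $k<q$, and Theorem 1 applies. □

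Relative to the negative log-likelihood $(n/2)\log\hat\tau_k$, the criterion (4) has leading penalty $(a_k/2)\log(1/\hat\tau_k)$, where $a_k=n-b_k$. NML has $a_k=k$. With the same normalization $a_1=1$, condition (12) forces

$$a_k>n-(n-1)\prod_{i=1}^{k-1}\left(1-\frac{i}{n-1}\right),\qquad k\ge2,$$

and these bounds can be approached arbitrarily closely. The right-hand side tends to $1+k(k-1)/2$ as $n\to\infty$, so the penalty must become quadratic in the order.

Three remarks fix the scope of these results. First, at a fixed $\boldsymbol\beta$ the failure is along a sequence of SNRs. Its probability $p_0$ is small for fine rounding and tends to one as $\nu\to0$.

Second, the results depend on the step not being negligible against the noise. If $\delta/\sqrt{\tau^*}\to0$, then $(\mathbf y-\mathbf X_k\boldsymbol\beta)/\sqrt{\tau^*}$ is asymptotically standard normal. This gives $I(j)=(b_j/2)\log\tau^*+O_P(1)$ for $j\ge k$ and $I(j)=O_P(1)$ for $j<k$, and hence consistency on $\mathcal B_k$.

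Third, if $\delta$ is known, replacing $\log\hat\tau_j$ by $\log(\hat\tau_j+\delta^2)$ in (4) gives the same expansions under (3). The inconsistency thus belongs to criteria that ignore the precision of the data, and not to the MDL principle itself.

### A. Consistency for almost every coefficient vector

NML lies exactly on the boundary $D_k=k-1$ in Theorem 1. If a null set of coefficients may be ignored, a much smaller correction than (12) is enough. Let $\hat\rho_j=(\hat R_j/\hat\tau_j)^{1/2}$, and consider

$$I(j)=\frac n2\log\hat\tau_j+jL(\hat\rho_j)+c_j,\qquad L(x)=\log x+g(x). \tag{13}$$

Here the $c_j$ are constants, $g:(0,\infty)\to[0,\infty)$ is nondecreasing, and $g(x^2)-g(x)$ is bounded above. The family in Theorem 1 of [2] is the case $g=0$.

*Theorem 2:* Fix $1\le k<q<n$, a criterion (13), and $\boldsymbol\beta\in\mathbb R^k$ with $\beta_k\ne0$. For almost every design and every $\nu>0$, we have $\bar P(\boldsymbol\beta)=0$ if

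$$\sum_{i=1}^\infty e^{-L(i)}<\infty, \tag{14}$$

and $\bar P(\boldsymbol\beta)=p_0$ otherwise.

*Proof:* We keep the notation used for Theorem 1. For almost every $\mathbf M$, we have $\boldsymbol\beta\in\mathcal B_k$ and $V_q\cap\mathbb Z^n=\{\mathbf 0\}$. The set

$$\{\mathbf w:\ \|\mathbf w\|\ge1,\ \|(w_{q+1},\ldots,w_n)\|\le\|\mathbf w\|^{-n}\}$$

has finite volume. By (F1), we may also assume that $s_q\ge\|\mathbf m\|^{-n}/C$ for all nonzero integer $\mathbf m$.

At $N$-near points, for large $\lambda$ and $j\ge k$, it follows that $\lambda^{1/2}\le\hat\rho_j\le\lambda^{n+2}$. The assumptions on $g$ then give $g(\hat\rho_j)=g(\lambda)+O(1)$ and $g(\lambda)=O(\log\log\lambda)$. Consequently $I(k)\to-\infty$, while $I(j)$ is bounded for $j<k$. For $l>k$,

$$I(l)-I(k)=(n-l)\log s_l-(n-k)\log s_k+(l-k)L(\lambda)+O(1). \tag{15}$$

An error therefore implies that $s_l^{n-l}\le Ce^{-L(\lambda)}$ for some $l>k$. As in Lemma 1, this gives $\bar P(\boldsymbol\beta)\le p_0$.

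Since $h=\lambda|\beta_k|+O(1)$, we have $L(h)=L(\lambda)+O(1)$. Every such error thus corresponds to a point of $\Lambda$ in one of the sets

$$\{\mathbf w:\ h\ge1,\ \|\mathbf v-h\boldsymbol\xi\|\le C,\ \|\mathbf z\|\le C,\ \|\mathbf t\|^{n-l}\le Ce^{-L(h)}\},$$

with $C$ an integer. Under (14) these sets have finite volume. By (F1), for almost every $\mathbf M$ each contains finitely many lattice points, and so $\bar P(\boldsymbol\beta)=0$.

If (14) fails, then $F(h)=\int_1^he^{-L(x)}dx\to\infty$. Define $T_\eta$ with $l=k+1$ and $\psi(h)^{n-l}=e^{-L(h)}/F(h)$. The set (11) with $\sigma=1$ and $\zeta=\eta$ has infinite volume, because $\int^\infty F'/F=\infty$. By (F2) it contains infinitely many lattice points for almost every $\mathbf M$. Along them, (15) is at most $-\log F(h)+O(1)$. Hence (10) holds for every $\eta$, and $\bar P(\boldsymbol\beta)=p_0$. □

Condition (14) is Kraft's inequality, up to an additive constant in $L$. The charge for each coefficient must therefore be a valid code length for the positive integers, of the kind studied by Rissanen [14]. The NML charge $\log x$ fails because the harmonic series diverges. The charge $\log x+a\log\log(e+x)$, with $a\ge0$, succeeds exactly when $a>1$.

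### B. Inconsistency for a cosine design

We now give an explicit example. Let $n\ge4$ be a power of two, and let $\mathbf M$ be the orthogonal matrix of the type-IV discrete cosine transform,

$$M_{ij}=\sqrt{\frac2n}\cos\frac{\pi(2i-1)(2j-1)}{4n}. \tag{16}$$

The *cosine design* consists of the first $q$ columns of $\mathbf M$. Let $\Lambda=\mathbf M'\mathbb Z^n$, and let "box" mean a closed box with sides parallel to the axes. The next lemma is of a well-known type. Such lattices are used for rotated signal constellations [15] and for Frolov's cubature rule [16].

We need one consequence of Minkowski's second theorem [17, Ch. VIII].

- **(F4)** For every $\eta>0$ there is an $r>0$ such that any lattice in $\mathbb R^n$ of determinant one, with no nonzero vector shorter than $\eta$, meets every closed ball of radius $r$.

*Lemma 2:* Let $\Delta=(2n)^{-n/2}$.

1. Every nonzero $\mathbf w\in\Lambda$ satisfies $\prod_j|w_j|\ge\Delta$.
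2. A box of volume $v$ that contains the origin contains at most $v/\Delta$ nonzero points of $\Lambda$.
3. There is a $v_0$ such that every box of volume at least $v_0$ meets $\Lambda$.

*Proof:* Let $\mathbf w=\mathbf M'\mathbf m\neq\mathbf 0$. The root of unity $\zeta=\exp(\pi\sqrt{-1}/(4n))$ has minimal polynomial $x^{4n}+1$. The algebraic integer

$$\sum_{i=1}^nm_i\left(\zeta^{2i-1}+\zeta^{1-2i}\right)=\sum_{i=1}^nm_i\left(\zeta^{2i-1}-\zeta^{4n-2i+1}\right)$$

is nonzero, because the exponents on the right are distinct and lie between $1$ and $4n-1$. Its conjugates are obtained by replacing $\zeta$ with its odd powers. They are the numbers $\pm\sqrt{2n}\,w_j$, each occurring twice. Their product is a nonzero integer, which proves part 1.

For part 2, cut the box into $\lfloor v/\Delta\rfloor+1$ equal slabs. Each has volume less than $\Delta$, so by part 1 it holds at most one lattice point. One of these points is the origin.

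For part 3, map the box to a cube by a diagonal matrix of determinant one. The image of $\Lambda$ still satisfies part 1, so it has no nonzero vector shorter than $\Delta^{1/n}$. Now apply (F4). □

From here on, put $d=n-k-1$ and write $\mathbf w=\mathbf M'\mathbf m=(\mathbf u,z,\mathbf t)\in\mathbb R^k\times\mathbb R\times\mathbb R^d$. Then $s_{k+1}=\|\mathbf t\|$ and $s_k\ge|z|$.

*Theorem 3:* Take the cosine design with $1\le k<q<n$, any $\nu>0$, and any criterion (4) with $b_j=n-j$. Then $\bar P(\boldsymbol\beta)>0$ for almost every $\boldsymbol\beta$. If $k\ge2$, then for every closed ball $K\subset\mathcal B_k$ of positive radius,

$$\lim_{\delta\to0}\ \sup_{\boldsymbol\beta\in K}P_\delta(\boldsymbol\beta)=p_0. \tag{17}$$

*Proof:* By Lemma 2, no nonzero point of $\Lambda$ has a zero entry. Lemma 1 therefore applies, and (7) gives

$$I(k+1)-I(k)\le\log\left(\lambda\|\mathbf t\|^d\right)-(d+1)\log|z|+O(1). \tag{18}$$

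To prove (17), fix $\eta>0$ and a cube $Q\subset K$. The box

$$\lambda Q\times[\eta,2\eta]\times\left[-\lambda^{-3/(2d)},\lambda^{-3/(2d)}\right]^d$$

has volume proportional to $\lambda^{k-3/2}$, so it contains a point $\mathbf w\in\Lambda$ for all large $\lambda$. Take $\boldsymbol\beta=\mathbf u/\lambda\in K$. For large $\lambda$, the point $\mathbf m=\mathbf M\mathbf w$ is $3\eta$-near $\boldsymbol\beta$, and it causes an error by (18). Letting $\eta\to0$, and using the upper bound in Lemma 1, gives (17).

For the first assertion we use Dani's idea of rescaling the lattice [18]. For a unit vector $\boldsymbol\theta\in\mathbb R^k$ and an integer $A\ge1$, let $G$ be the linear map that divides the component of $\mathbf u$ along $\boldsymbol\theta$ by $A$, multiplies $\mathbf t$ by $A^{1/d}$, and fixes the remaining components. It has determinant one. Let $\Omega(A,\eta)$ be the set of $\boldsymbol\theta$ for which $\|G\mathbf w\|<\eta$ for some nonzero $\mathbf w\in\Lambda$. Such a $\mathbf w$ satisfies

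$$0<\|\mathbf u\|\le\eta A,\quad \operatorname{dist}(\mathbf u,\mathbb R\boldsymbol\theta)\le\eta,\quad |z|\le\eta,\quad \|\mathbf t\|\le\eta A^{-1/d}.$$

Group these points according to $U/2<\|\mathbf u\|\le U$, where $U=2^{-i}\eta A$ and $i\ge0$. By Lemma 2, each group has at most $CU^k\eta^{d+1}/A$ members. Each member meets the distance condition for a set of $\boldsymbol\theta$ of spherical measure at most $C(\eta/U)^{k-1}$. The measure of $\Omega(A,\eta)$ is therefore at most

$$C\eta^{d+k}A^{-1}\sum_UU=2C\eta^n,$$

where $C$ depends only on $n$.

By Fatou's lemma, the same bound holds for the set of $\boldsymbol\theta$ that lie in $\Omega(A,\eta)$ for all large $A$. Hence, for almost every $\boldsymbol\theta$, there is an $\eta>0$ such that $\boldsymbol\theta\notin\Omega(A,\eta)$ for infinitely many $A$. Fix such a $\boldsymbol\theta$ and $\eta$, let $r$ be given by (F4), and let $H>r$.

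For each of these $A$, the lattice $G\Lambda$ meets the ball of radius $r$ about $(2r\boldsymbol\theta,H,\mathbf 0)$. This gives a point $\mathbf w\in\Lambda$ with

$$rA\le\boldsymbol\theta'\mathbf u\le3rA,\quad \operatorname{dist}(\mathbf u,\mathbb R\boldsymbol\theta)\le r,\quad |z-H|\le r,\quad \|\mathbf t\|\le rA^{-1/d}.$$

Let $\boldsymbol\beta\in\mathcal B_k$ have direction $\boldsymbol\theta$, and take $\lambda=\boldsymbol\theta'\mathbf u/\|\boldsymbol\beta\|$. Then $\mathbf m=\mathbf M\mathbf w$ is $(H+3r)$-near $\boldsymbol\beta$, and for large $A$ the right-hand side of (18) is at most

$$\log\left(3r^{d+1}/\|\boldsymbol\beta\|\right)-(d+1)\log(H-r)+O(1).$$

The bound on the $O(1)$ term does not depend on $H$, so we may fix $H$ large enough to make this negative. It follows that $\bar P(\boldsymbol\beta)\ge\min\{p(\mathbf e):\|\mathbf e\|\le H+3r\}>0$. □

Equation (17) is a full limit. For $k\ge2$, at *every* sufficiently high SNR, any given neighbourhood contains a coefficient vector whose error probability is close to $p_0$.

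### C. A lower bound for arbitrary selection rules

The ratio in (12) also limits rules that are not of the form (4). Fix a closed ball $K\subset\mathcal B_k$ of positive radius. Consider any rule $\hat k(\mathbf y)$ for choosing between orders $k$ and $k+1$. It may depend on $\mathbf X$, $K$ and $\nu$, but not on $\delta$.

Let $\omega$ be a positive nondecreasing function. Say that the rule has *tolerance* $\omega$ if, for some $a_0>0$, it selects order $k+1$ whenever

$$\|\mathbf y-\mathbf X_k\boldsymbol\beta-a\mathbf x_{k+1}\|\le\omega(a)\quad\text{for some }\boldsymbol\beta\in K,\ 0<a\le a_0. \tag{19}$$

Such a rule detects a small extra coefficient $a$ under every disturbance of size at most $\omega(a)$.

*Theorem 4:* Take the cosine design with $1\le k<q<n$ and any $\nu>0$. There is a rule with tolerance $\omega$ that satisfies $\sup_{\boldsymbol\beta\in K}P_\delta(\boldsymbol\beta)\to0$ under (3) if and only if

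$$\omega(a)=o\left(a^{(n-1)/(n-k-1)}\right)\quad\text{as }a\to0. \tag{20}$$

*Proof:* Put $\kappa=(n-1)/d=1+k/d$. If (20) fails, then $\omega(a_i)\ge ca_i^\kappa$ for some $c>0$ and some sequence $a_i\to0$. Let $H>0$ and $\lambda=H/a_i$, and fix a cube $Q\subset K$. The box

$$\lambda Q\times[H,2H]\times\left[-\frac{c\lambda a_i^\kappa}{\sqrt d},\frac{c\lambda a_i^\kappa}{\sqrt d}\right]^d$$

has volume proportional to $H(\lambda a_i)^{n-1}=H^n$. By Lemma 2, we may fix $H$ so that it contains a point $\mathbf w\in\Lambda$ for every $i$.

Put $\mathbf y=\mathbf M\mathbf w/\lambda$, $\boldsymbol\beta=\mathbf u/\lambda$ and $a=z/\lambda\in[a_i,2a_i]$. The left-hand side of (19) is $\|\mathbf t\|/\lambda\le ca_i^\kappa\le\omega(a)$. For large $i$, any rule with tolerance $\omega$ therefore selects $k+1$ at $\mathbf y$. But $\mathbf M\mathbf w$ is then $(2H+1)$-near $\boldsymbol\beta$, so $P_\delta(\boldsymbol\beta)$ is bounded away from zero along this sequence.

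Conversely, assume (20), and choose $a_0$ so that $\omega(a)\le a/2$ for $a\le a_0$. Select $k+1$ exactly when (19) holds. Suppose that this rule errs at a point $\mathbf m$ that is $N$-near some member of $K$. Then $a\le2z/\lambda\le2N/\lambda$, and so

$$\|\mathbf t\|\le\lambda\,\omega(2N/\lambda)=o(\lambda^{-k/d}).$$

Since $\|\mathbf u\|=O(\lambda)$ and $|z|\le N$, we obtain $\prod_j|w_j|=o(1)$, uniformly over $K$. For large $\lambda$ we have $\mathbf m\neq\mathbf 0$, so this contradicts Lemma 2. Thus no $N$-near point causes an error, and letting $N\to\infty$ completes the proof. □

For unrounded data, the rule in the second half of this proof is uniformly consistent on $K$ whenever $\omega(a)=o(a)$, because the distribution of $\|\mathbf t\|/|z|$ is then free of $\tau^*$ and has no atom at zero. Rounding therefore raises the exponent in (20) from one to $(n-1)/(n-k-1)$, whatever the value of $\nu$.
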